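# Identifying a Strict Pure Nash Equilibrium in Finite-Horizon Zero-Sum Games with Random Payoffs and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to identify the strict pure subgame-perfect equilibrium of a two-player zero-sum Markov game with horizon $H$, when one exists. Payoffs have bounded means and variances, transitions are unknown, and any of the $K$ state–action triples can be sampled. We define a complexity $\Gamma$ by a convex program over the equilibrium and its unilateral deviations. On each game with unit-variance Gaussian payoffs and means in $[-1/2,1/2]$, every $\delta$-PAC algorithm needs $\Omega((\Gamma-64KH^4)\log(1/\delta))$ queries. Our algorithm uses $O(\Gamma_+(\log(1/\delta)+\log^{11}\Gamma_+))$ queries in expectation, where $\Gamma_+=\Gamma+BKH^6$ and $B$ bounds the number of successors of a triple. The two bounds therefore match up to logarithms and an additive term that does not depend on the gaps. Unlike in static games, some additive term is necessary: there are games that require $\Omega(\Gamma^{4/3})$ queries.

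## 1. Introduction

Zhou, Li and Zhu (2017) asked how many noisy payoff queries it takes to identify the pure Nash Equilibrium (NE) of a static zero-sum game. Their main lower bound involves only the row and column of the NE, that is, the entries needed to verify it. Maiti et al. (2024) matched this bound up to logarithms. In a static game, finding the NE thus costs about as much as verifying it.

We ask the same question for dynamic games. The payoff of an action pair now includes a continuation value, which depends on unknown transitions and on the equilibria of later states. One could solve the states backwards, applying a static algorithm to Monte Carlo rollouts. This can lose several powers of the horizon, for two reasons. Two action pairs may have nearly the same future, which then need not be estimated. Also, one sample from a late state may serve many earlier states.

An optimal algorithm must exploit both effects without knowing which comparisons will matter. It must also reuse samples whose number was chosen adaptively. Such samples are biased (Nie et al., 2018), and the biases can add up along a trajectory.

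**Contributions:** We determine the instance-wise sample complexity of identifying a strict pure NE in a finite-horizon game with sampling access, up to logarithms and a gap-independent additive term.

In Section 3, we prove the lower bound in terms of $\Gamma$ for Gaussian payoffs (Theorem 1). We then give games on which every algorithm needs $\Omega(\Gamma^{4/3})$ queries (Theorem 2). So the guarantee of Maiti et al. (2024) does not extend to dynamic games without an additive term.

In Section 4, we give an algorithm in which no power of the horizon, the number of states or the number of actions multiplies $\Gamma$ (Theorem 4). Its main new ingredient is a planner that decides how many samples to keep. The planner receives gap estimates computed from the kept samples, yet with high probability its decisions do not depend on them. The kept samples can therefore be reused at every state.

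**Related work:** For Markov games with sampling access, Zhang et al. (2020) and Li et al. (2022) give worst-case bounds for approximate equilibria. Kaufmann and Koolen (2017) give gap-dependent bounds for the best first move in a known game tree.

The closest instance-dependent results concern a single player. Zanette et al. (2019) give gap- and variance-dependent bounds for discounted problems. Al Marjani and Proutiere (2021) express the lower bound as a non-convex program and asymptotically attain a relaxation of it. Narang et al. (2024) exploit cancellation between policies in the episodic model. We know of no earlier finite-confidence bound with the instance-optimal horizon dependence in our setting.

General identification algorithms for Gaussian or exponential-family arms match the lower bound as $\delta\to0$, but their overheads are polynomial in the number of arms (Chen et al., 2017; Poiani et al., 2025). We follow the explore-then-verify scheme of Karnin (2016) and Chen et al. (2017). Other borrowed ideas are credited where they are used.

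## 2. Preliminaries

### 2.1. Basic settings

**Markov game with random payoffs:** There are $S$ states, divided into layers $1,\dots,H$ and followed by a terminal state. At state $s$, player 1 (the maximizer) picks a row $i$ and player 2 picks a column $j$. The action sets may depend on $s$. A triple $a=(s,i,j)$ is an *arm*, and there are $K\ge2$ arms.

Any arm can be pulled at any time. A pull of $a$ returns a payoff with mean $r_a\in[-1,1]$ and variance at most 1. Independently, it returns a state of the next layer drawn from $P_a$. Each $P_a$ has at most $B$ atoms. The algorithm knows the layers, the arms and $B$, which may be taken to be the size of the largest layer. Static games, turn-based games and finite-horizon Markov decision processes are special cases.

**Equilibrium:** A *profile* $\pi$ selects one arm $\pi(s)$ at every state. Its values are
$$Q(a)=r_a+P_aV,\qquad V(s)=Q(\pi(s)),$$
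with $V=0$ at the terminal state. A *deviation* at $s$ is an arm $e\ne\pi(s)$ in the row or column of $\pi(s)$. Its gap is
$$\Delta_e=\pm\big(Q(e)-V(s)\big),$$
with sign $+$ in the row and $-$ in the column.

We call $\pi$ a *strict NE* if all gaps at all states are positive. A matrix has at most one strict saddle point, so by backward induction a game has at most one strict NE.

**Algorithms:** Let $\delta\le0.1$. An algorithm is *$\delta$-PAC* if, on every game, it recommends a profile that is not a strict NE with probability at most $\delta$. It need not stop when no strict NE exists. Its number of pulls is $\tau$.

### 2.2. Basic assumptions and notations

Fix a profile $\pi$. Let $d_a(b)$ be the probability that arm $b$ is played when we start with $a$ and then follow $\pi$. For a deviation $e$ at $s$, let $c_e=\pm(d_e-d_{\pi(s)})$, with the same sign as above, so that $\Delta_e=\langle c_e,r\rangle$. Let
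$$\sigma_a^2=1+\mathrm{Var}_{P_a}(V)\in[1,H^2].$$

An *allocation* is a vector $w\in[0,\infty)^K$, and $|w|=\sum_aw_a$. For a game with strict NE $\pi$, define (with $0/0=0$)
$$\Gamma=\min\Big\{|w|:\ \sum_a\frac{c_e(a)^2\sigma_a^2}{w_a}\le\Delta_e^2\ \text{ for every deviation }e\Big\}.\tag{1}$$
Since $|c_e(e)|=1$, we have
$$\sum_e\Delta_e^{-2}\le\Gamma.\tag{2}$$
For a single state, the two sides of (2) agree up to a constant, which recovers the static complexity.

The law of total variance gives $\sum_a|c_e(a)|\sigma_a^2\le4H^2$. Giving all equilibrium arms the same weight therefore yields
$$\Gamma\le2\sum_e\frac{\sigma_e^2}{\Delta_e^2}+\frac{8SH^2}{\min_e\Delta_e^2}.$$
This resembles earlier single-player bounds, and it can be very loose. Take one state per layer, each with two rows, one column and gap $\Delta$. Then $\Gamma=4H/\Delta^2$, while the right side has order $H^3/\Delta^2$.

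All implied constants are absolute. We often use the following consequence of the Chebyshev and Hoeffding inequalities.

**Median bound.** The median of $\Lambda$ independent unbiased estimates, each of variance at most $v$, has error at most $2\sqrt v$ except with probability $e^{-\Lambda/8}$.

## 3. Lower bound

Let $\ell=\log(1/(2.4\delta))$. We use the usual change of distribution.

**Lemma 1** (Kaufmann et al., 2016). *Suppose a $\delta$-PAC algorithm pulls each arm $a$ an expected $n_a<\infty$ times on a game with strict NE $\pi$. Suppose $\pi$ is not a strict NE of a second game. Then $\sum_an_a\mathrm{KL}_a\ge\ell$, where $\mathrm{KL}_a$ is the divergence from the law of arm $a$ in the first game to its law in the second.*

**Theorem 1.** *Consider a game with a strict NE and unit-variance Gaussian payoffs with means in $[-1/2,1/2]$. Every $\delta$-PAC algorithm satisfies*
$$\mathbb E\tau\ge\tfrac18\,(\Gamma-64KH^4)\,\ell.$$

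*Proof.* Assume $\mathbb E\tau<\infty$ and put $w_a=2n_a/\ell+16H^4$. It suffices to show that $4w$ is feasible in (1).

Fix a deviation, with vector $c$ and gap $\Delta$, and let
$$v=\sum_a\frac{c(a)^2\sigma_a^2}{w_a},\qquad\theta_a=-\frac{c(a)}{w_a\sqrt v}.$$
Then $\sum_aw_a\theta_a^2\sigma_a^2=1$, so $|\theta_a|\sigma_a\le1/(4H^2)$. As in local lower bounds for policy evaluation (Khamaru et al., 2021), we tilt the game:
$$r'_a=r_a+\theta_a,\qquad P'_a(t)=P_a(t)\big(1+\theta_a(V(t)-P_aV)\big).$$
The tilting factors lie in $[1/2,3/2]$ and $|r'_a|\le1$, so the new game is admissible.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}_a\le\theta_a^2\sigma_a^2$. Hence $\sum_an_a\mathrm{KL}_a\le\ell/2$. By Lemma 1, $\pi$ is still a strict NE, so the new gap $\Delta'$ is positive.

We have $r'_a+P'_aV-Q(a)=\theta_a\sigma_a^2$. Unrolling this identity in the new game gives
$$\Delta'=\Delta+\sum_ac'(a)\theta_a\sigma_a^2=\Delta-\sqrt v+\sum_a(c'-c)(a)\,\theta_a\sigma_a^2.\tag{3}$$
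Let $A$ and $A'$ be the arm-to-arm transition matrices under $\pi$. Then $c'-c=c(A'-A)(I-A')^{-1}$. The rows of $(I-A')^{-1}$ have $\ell_1$-norm at most $H$, and $\|P'_a-P_a\|_1\le|\theta_a|\sigma_a^2$. Therefore
$$\|c'-c\|_1\le H\sum_a|c(a)\theta_a|\sigma_a^2=H\sqrt v.$$
As $|\theta_a|\sigma_a^2\le1/(4H)$, the last sum in (3) is at most $\sqrt v/4$. Thus $\sqrt v\le2\Delta$, as required. □

The next theorem shows that $\Gamma$ alone cannot be attained, even up to logarithms.

**Theorem 2.** *Let $h\ge1$ be an integer and $n=100h^6$. There is a family of games with $H=h+1$, $B=1$, $K\le n^{O(1)}$, unit-variance Gaussian payoffs, a strict NE and $\Gamma\le80n$, such that every $0.1$-PAC algorithm has*
$$\mathbb E\tau\ge nh^2/50=\Omega(\Gamma^{4/3})$$
*on some member of the family.*

*Proof.* See Appendix A. □

## 4. Algorithm

The algorithm has three components. The first replaces the unknown transitions by known ones. The second solves one state with the help of kept samples. The third decides which samples to keep.

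### 4.1. Removing the unknown transitions

Fix any profile $\pi$ and any transition kernel $\tilde P$ on the same layers. Define
$$\mu_a=r_a+(P_a-\tilde P_a)V.$$
Then $Q(a)=\mu_a+\tilde P_aV$, an identity also used by Rakhsha et al. (2022). Let $\tilde d_a$ and $g_e$ be the vectors $d_a$ and $c_e$ computed with $\tilde P$. Unrolling gives the exact formulas
$$Q(a)=\langle\tilde d_a,\mu\rangle,\qquad\Delta_e=\langle g_e,\mu\rangle.\tag{4}$$

**Lemma 2.** *Let $\Lambda\ge1$ be an integer. Each arm $a$ can be prepared with $O(BH^6\Lambda)$ pulls, using only the part of $\pi$ on later layers. Preparation outputs $\tilde P_a$, a number $\tilde\sigma_a$ and a sampler. A call to the sampler with any weight $w>0$ makes at most $30w$ pulls in expectation. Except with probability $(B+2)e^{-\Lambda/8}$, preparation succeeds in the following sense:*

- *$\|\tilde P_a-P_a\|_1\le1/(8H^3)$ and $\sigma_a\le\tilde\sigma_a\le6\sigma_a$.*
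- *Given the preparation, calls are independent, with mean $\mu_a$ and variance at most $\tilde\sigma_a^2/w$.*

*Proof.* See Appendix B. □

Write
$$\|f\|_w^2=\sum_af(a)^2\tilde\sigma_a^2/w_a.$$
A *$w$-sample* consists of independent unbiased estimates of the $\mu_a$ with $w_a>0$, with variances at most $\tilde\sigma_a^2/w_a$. Drawing one uses total weight $|w|$. It estimates $\langle f,\mu\rangle$ with variance at most $\|f\|_w^2$. Weighted averaging pools a $w$-sample and an independent $w'$-sample into a $(w+w')$-sample.

**Lemma 3.** *If $\pi$ is a strict NE and all preparations succeed, then some allocation $\tilde w$ with $|\tilde w|\le148\Gamma$ satisfies $\|g_e\|_{\tilde w}\le\Delta_e$ for all deviations $e$.*

*Proof.* After $k$ transitions, the state distributions under $P$ and $\tilde P$ differ by at most $k/(8H^3)$ in $\ell_1$. So $u_e=g_e-c_e$ satisfies $\|u_e\|_1\le1/(8H)$, and hence $\sum_a|u_e(a)|\tilde\sigma_a\le1$.

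The allocation $w^e_a=|u_e(a)|\tilde\sigma_a/\Delta_e^2$ has $|w^e|\le\Delta_e^{-2}$ and $\|u_e\|_{w^e}\le\Delta_e$. If $w$ is optimal in (1), then $\|c_e\|_{36w}\le\Delta_e$. Take $\tilde w=4(36w+\sum_ew^e)$, and use the triangle inequality and (2). □

**Parameters.** The algorithm tries budgets $T\ge BKH^6$ that are powers of two. For a large absolute constant $C_0$, put
$$\Lambda=\lceil C_0\log T\rceil,\qquad\varepsilon=\frac1{5\Lambda},\qquad\kappa=(32/\varepsilon)^2,\qquad L=400\Lambda^4.$$
An estimate of a gap $\Delta$ is *accurate* if its error is at most $\varepsilon\Delta$.

In Sections 4.2 and 4.3 we assume that $\pi$ is a strict NE with $\Gamma\le T$, and we condition on successful preparations for $\pi$. By (2), every gap then satisfies $1/T\le\Delta^2\le4H^2$.

### 4.2. Solving one state

Fix a state $s$ and suppose $\pi$ is known on later layers. Then $\tilde d_a$ is known for every arm at $s$. We are also given an allocation $W$ and a *reserve* of $2\Lambda^4$ independent $\kappa W$-samples.

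**Measurements.** To *measure with $w$*, take $\Lambda$ reserve samples not yet used at this state, and pool each with a fresh $\kappa w$-sample. Estimate each required $\langle f,\mu\rangle$ by the median. Given the past at this state, the error is at most
$$\varepsilon\|f\|_{W+w}/16\tag{5}$$
except with probability $e^{-\Lambda/8}$.

**Fair allocations.** Take nonzero vectors $f_y$, positive weights $p_y$ with sum at most 1, and a number $D>0$. The *fair allocation* minimizes $\sum_yp_y\log\|f_y\|_{W+w}$ over $|w|\le D$. This is proportional fairness (Kelly, 1997). For every $w^\circ$ with $|w^\circ|\le D$, the fair allocation $w$ satisfies
$$p\big\{y:\ \|f_y\|_{W+w}>4\|f_y\|_{W+w^\circ}\big\}\le1/16.\tag{6}$$

To see this, note that
$$u_y(z):=\|f_y\|_z^{-2}=\min\Big\{\sum_az_av_a^2/\tilde\sigma_a^2:\langle f_y,v\rangle=1\Big\}$$
is concave in $z$. Let $R_y=u_y(W+w^\circ)/u_y(W+w)$. Optimality of $w$ gives $\sum_yp_y\log(1-t+tR_y)\le0$ for $t\in(0,1)$. Letting $t\to0$ yields $\sum_yp_yR_y\le1$, and (6) follows from Markov's inequality.

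**Duels.** For distinct arms $x=(s,i,j)$ and $y=(s,i',j')$, let
$$f_{xy}=\tilde d_{(s,i,j')}-\tilde d_{(s,i',j)},\qquad F_{xy}=\langle f_{xy},\mu\rangle=-F_{yx}.$$
Let $nei(x)$ be the set of other arms in the row and column of $x$. For $e\in nei(x)$, let $g_{x,e}=\pm(\tilde d_e-\tilde d_x)$, with the usual sign.

> **Algorithm 1: Solve$(s,W)$**
>
> For $D=1,2,4,\dots,2^{\Lambda-1}$, reset $p$ to the uniform distribution on the arms of $s$, and repeat the following $\Lambda$ times.
>
> 1. For every $x$, let $w^x$ be fair for $(f_{xy},p_y)_{y\ne x}$. Put $\beta_{xy}=\|f_{xy}\|_{W+w^x}$.
> 2. Draw $x\sim p$. Measure with $w^x$ to obtain estimates $\hat F_{yx}$ for all $y\ne x$.
> 3. Flag $x$, and flag every $y$ with $\hat F_{yx}+\beta_{xy}/16<\beta_{yx}/4$. Halve the flagged weights and renormalize $p$.
> 4. Set $E=nei(x)$. Up to $\Lambda$ times, while $E\neq\emptyset$, measure with the fair allocation $w$ for $(g_{x,e})_{e\in E}$ under uniform weights. Remove each $e$ whose estimate is at least $\|g_{x,e}\|_{W+w}/8$, and record that estimate as $\bar\Delta_e$.
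> 5. If $E=\emptyset$, return $x$ and the recorded estimates.
>
> If nothing has been returned, abort.

**Lemma 4.** *Suppose some $w^\circ$ with $|w^\circ|\le2^{\Lambda-1}$ satisfies $\|g_e\|_{W+w^\circ}\le\Delta_e$ for all deviations at $s$. With probability at least $1-1/(100T)$, Algorithm 1 returns $\pi(s)$ and accurate estimates of its gaps, using fresh weight $O(\Lambda^5(1+|w^\circ|))$.*

*Proof.* There are at most $2\Lambda^3$ measurements, so the reserve suffices. All of them obey (5), except with probability $2\Lambda^3Ke^{-\Lambda/8}$.

Under (5), a recorded estimate is positive and has error at most $\varepsilon\bar\Delta_e/2$. So the true gap is positive and the estimate is accurate. Hence only $x^*=\pi(s)$ can be returned.

Consider the first $D\ge|w^\circ|$. If $x^*$ is drawn, then by (5) and (6) each pass of step 4 removes at least $15/16$ of $E$, and the algorithm returns. It remains to show that $x^*$ is drawn.

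Each $f_{x^*x}$ is a sum of one or two vectors $g_e$, so $\|f_{x^*x}\|_{W+w^\circ}\le F_{x^*x}$. Under (5), a draw $x\ne x^*$ flags $x^*$ only if $F_{x^*x}<\beta_{x^*x}/4$. By (6), such draws have probability at most $1/16$.

Say that $x$ *refutes* $y$ if drawing $x$ flags $y$ whenever (5) holds. Of any two arms, one refutes the other. Indeed, suppose $\beta_{xy}\le\beta_{yx}$.

- If $F_{yx}<\beta_{yx}/8$, drawing $x$ gives $\hat F_{yx}+\beta_{xy}/16\le F_{yx}+\beta_{xy}/8<\beta_{yx}/4$.
- Otherwise, drawing $y$ gives $\hat F_{xy}+\beta_{yx}/16\le-F_{yx}+\beta_{yx}/8\le0<\beta_{xy}/4$.

Every arm also refutes itself. So the draw refutes an expected $p$-mass of at least $1/2$.

Let $\Phi=1/p_{x^*}$, and set $\Phi$ to zero once $x^*$ is drawn or (5) fails. In each repetition, its expectation is multiplied by at most $1-\frac14+\frac1{16}=\frac{13}{16}$. Initially $\Phi\le K$, and $\Phi\ge1$ whenever it is nonzero. So it remains nonzero with probability at most $K(13/16)^\Lambda$.

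For large $C_0$, the two failure probabilities sum to at most $1/(100T)$. Each value of $D$ uses fresh weight at most $2\Lambda^3\kappa D$, which gives the stated bound. □

### 4.3. Planning the reserve

After solving a state, we want to enlarge $W$ until $\|g_e\|_W\le\Delta_e$ for its deviations. By Lemma 4, this increase pays for the work just done. However, the estimates $\bar\Delta_e$ depend on the reserve. If they influenced $W$, the reserve would become biased.

We therefore define an *eager* planner, which ignores these estimates and is too expensive to run. The *lazy* planner uses them only as hints, to skip computations whose outcome is already clear. Random thresholds make the remaining computations affordable, in the spirit of the sparse vector and target-charging techniques of differential privacy (Dwork et al., 2009; Cohen & Lyu, 2023).

**Items and levels.** The planner receives the vectors $g_e$ in a fixed order. Consider one of them, $g$, with gap $\Delta$. For each $a$ with $g(a)\ne0$, let $b_a$ be the smallest power of two that is at least $\max\{|g(a)|\tilde\sigma_a,T^{-2}\}$. The pairs $(a,b_a)$ are the *items* of $g$. The *mass* of a set of items is the sum of their second entries.

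The *levels* are the powers of two in $[T^{-3},16LT^2]$. There are at most $\Lambda$ levels and at most $\Lambda$ possible values of $b_a$.

To *store* item $(a,b)$ at level $\rho$, the planner adds $\rho b$ to $W_a$. It also makes $\Lambda$ calls to the sampler of $a$, each with weight $\rho b$, and keeps the results. These samples are separate from the reserve. Initially nothing is stored and $W=0$.

For a set $I$ of items of $g$, samples at level $\rho$ estimate $\sum_{(a,b)\in I}g(a)\mu_a$ with variance at most $\mathrm{mass}(I)/\rho$.

> **Algorithm 2: Plan$(g,\bar\Delta)$**
>
> For each level $\rho$, from highest to lowest:
>
> 1. Let $U$ be the set of items of $g$ not stored at any level $\ge\rho$, and let $m=\mathrm{mass}(U)$. If $m=0$, stop.
> 2. Draw $Z\sim\mathrm{Exp}(1)$. Define $\varphi(x)=\Lambda\log\big(\rho x^2/(Lm)\big)$.
> 3. *(Lazy planner only.)* If $Z<\varphi(\bar\Delta)-1$, go to the next level.
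> 4. Group the items of $g$ stored at levels $>\rho$ by their highest level. Estimate each group's sum by the median over its stored samples. Estimate the sum over all remaining items by the median over $\Lambda$ fresh samples with weights $\rho b_a$. Let $\hat\Delta$ be the total.
> 5. If $Z\ge\varphi(\hat\Delta)$, store every item of $U$ at level $\rho$.

We regard all thresholds $Z$, all fresh samples, and all samples that might be stored as drawn independently in advance. We call them the planner's *tape*. The eager planner's allocations are functions of the tape alone.

**Lemma 5.** *There is an event of probability at least $0.98$, depending only on the tape, on which the following hold for all accurate hints simultaneously.*

1. *The lazy and eager planners produce the same allocations.*
2. *After $g_e$ is processed, $\|g_e\|_W\le\Delta_e$.*
3. *At all times, $|W|=O(\Lambda^5T)$.*
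4. *The lazy planner uses total weight $O(\Lambda^6T)$.*

*Proof.* We analyze the eager planner first.

*Independence.* A decision at level $\rho$ uses only earlier decisions at levels $\ge\rho$, samples stored at levels $>\rho$, and its own threshold and fresh samples. By induction, all decisions at levels $\ge\rho$ are jointly independent of the samples stored at level $\rho$. These decisions determine which items have highest level $\rho$.

So the median bound applies conditionally to every group in step 4, and likewise to the fresh samples. Let $\mathcal E$ be the event that every $Z\le\Lambda$, and that every median, taken for a set $I$ at a level $\rho$, has error at most $2\sqrt{\mathrm{mass}(I)/\rho}$. Then $\Pr(\mathcal E^c)\le3K\Lambda e^{-\Lambda/8}$.

*Accuracy.* Work on $\mathcal E$, fix $g$, and put $\zeta=\Delta^2/L$. By the choice of $\varepsilon$,
$$|\varphi(x)-\varphi(\Delta)|\le1/2\quad\text{for every accurate }x.\tag{7}$$
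We claim that, when level $\rho$ is reached, the items of $g$ not stored above $\rho$ have mass at most $4\zeta\rho$.

At the top level this holds because the total mass is at most $24H^2+2K/T^2\le26T$, while $4\zeta\rho\ge32T$. Suppose it holds down to level $\rho$. Then each median in step 4 has error at most $4\sqrt\zeta$, so
$$|\hat\Delta-\Delta|\le4\Lambda\sqrt\zeta=\varepsilon\Delta.$$
If $U$ is stored, no mass remains. Otherwise (7) gives $\varphi(\Delta)>-1/2$, so $m\le2\zeta\rho$. In both cases the claim holds for $\rho/2$.

After the lowest level, the unstored mass is at most $2\zeta T^{-3}<T^{-2}$, so it is zero. Grouping items by their highest level gives $\|g\|_W^2\le4\zeta\Lambda\le\Delta^2$. This proves (2) of the lemma for the eager planner.

Moreover, whenever $U$ is stored we have $\varphi(\Delta)\le\Lambda+1/2$, and so
$$m\ge\zeta\rho/4.\tag{8}$$

*Size.* Let $w^*_a=8\tilde w_a+8$, with $\tilde w$ from Lemma 3. Then $|w^*|\le1200T$, and every $g$ satisfies
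$$\sum_ab_a^2/w_a^*\le\Delta^2/2+K/(2T^4)\le\Delta^2.$$
Call item $(a,b)$ *excessive* at level $\rho$ if $\rho b>8Lw^*_a$. The excessive items of $g$ have mass at most
$$\frac{\rho}{8L}\sum_a\frac{b_a^2}{w^*_a}\le\frac{\zeta\rho}8.$$
By (8), at least half of every increase of $|W|$ comes from non-excessive items.

An item is stored at most once per level, and its non-excessive levels add at most $16Lw^*_a$ in total. Each arm has at most $\Lambda$ items. Hence $|W|\le32L\Lambda|w^*|=O(\Lambda^5T)$.

*Laziness.* By (7), if step 3 skips a level then $Z<\varphi(\hat\Delta)$, so the eager planner stores nothing there either. The two planners therefore agree, and claims 1–3 follow.

*Weight.* Stored samples use weight $\Lambda|W|$. By (7), the lazy planner executes step 4 only if $Z\ge\varphi(\Delta)-3/2$, and it then uses weight at most $4\Lambda\zeta\rho^2$. Summing over the eager planner's steps with $m>0$, define
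$$X=\sum\zeta\rho^2\,\mathbf 1[Z\ge\varphi(\Delta)-\tfrac32],\qquad Y=\sum\zeta\rho^2\,\mathbf 1[Z\ge\varphi(\Delta)+\tfrac12].$$
Each $Z$ is exponential and independent of its $\varphi(\Delta)$, so $\mathbb EX\le e^2\,\mathbb EY$.

On $\mathcal E$, every step counted in $Y$ stores its set $U$, so $Y\le4|W|$ by (8). Deterministically, $Y\le(T\Lambda)^{O(1)}$, so $\mathcal E^c$ contributes at most 1 to $\mathbb EY$ when $C_0$ is large. By Markov's inequality, $X=O(\Lambda^5T)$ with probability at least $0.99$. Intersecting this event with $\mathcal E$ proves claim 4. □

### 4.4. The complete algorithm

> **Algorithm 3**
>
> For each power of two $T\ge BKH^6$, in increasing order and with new samples:
>
> **Explore.** Set $W=0$. Visit the states in a fixed order, from the last layer to the first. At state $s$:
>
> 1. Prepare the arms of $s$, using the profile $\hat\pi$ found on later layers.
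> 2. Run Solve$(s,W)$ to obtain $\hat\pi(s)$ and the estimates $\bar\Delta_e$.
> 3. Run the lazy Plan$(g_e,\bar\Delta_e)$ for each deviation $e$ at $s$.
> 4. Extend each reserve sample to a $\kappa W$-sample by pooling it with a fresh sample for the increase of $\kappa W$.
>
> Abandon this $T$ if Solve aborts, or if a call would bring the total weight above $C_1\Lambda^{11}T$.
>
> **Verify.** Put $\Lambda'=\lceil8\log(4T^2/\delta)\rceil$.
>
> 5. Prepare all arms anew for $\hat\pi$, with parameter $\Lambda'$.
> 6. Using the new $g_e$ and $\tilde\sigma$, minimize $|w|$ subject to $\|g_e\|_w\le\bar\Delta_e/8$ for all $e$. Abandon this $T$ if $|w|>40000T$.
> 7. Draw $\Lambda'$ independent $w$-samples and estimate each gap by the median. If every estimate is at least $\bar\Delta_e/2$, stop and recommend $\hat\pi$.

Here $C_1$ is a sufficiently large absolute constant.

#### 4.4.1. $\delta$-PAC

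**Theorem 3.** *Algorithm 3 is $\delta$-PAC.*

*Proof.* Lemma 2 and (4) hold for every profile in every game. Condition on the output of Explore. Except with probability $K(B+3)e^{-\Lambda'/8}\le\delta/T$, the new preparations succeed and each median has error at most $\bar\Delta_e/4$.

In that case, a recommended profile has $\Delta_e\ge\bar\Delta_e/4>0$ for all $e$, so it is a strict NE. The sum of $\delta/T$ over powers of two $T\ge2$ is at most $\delta$. □

#### 4.4.2. Sample complexity

**Lemma 6.** *If the game has a strict NE $\pi$ and $\Gamma\le T$, then with probability at least $0.95$ Explore returns $\pi$ and accurate estimates of all gaps.*

*Proof.* Consider an ideal run. All arms are prepared with the true $\pi$, and the eager planner processes the true vectors $g_e$. Let $W_s$ and $W'_s$ be its allocations before and after state $s$. The reserve is extended according to these allocations. Solve$(s,W_s)$ is run at every state, but its output is ignored.

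All preparations succeed with probability at least $0.99$. Condition on them, and on a tape in the event of Lemma 5. The allocations are now fixed. Hence, at each state, the reserve consists of independent $\kappa W_s$-samples.

Lemma 4 applies with $w^\circ=W'_s-W_s$, since $|w^\circ|=O(\Lambda^5T)\le2^{\Lambda-1}$. By a union bound, all calls to Solve succeed with probability at least $0.99$. No independence between states is needed.

On these events the real run equals the ideal run, by induction over the states. Indeed, Solve returns $\pi(s)$ with accurate hints, and Lemma 5 then makes the lazy planner produce $W'_s$.

It remains to check the weight cap. The increments $W'_s-W_s$ sum to the final $W$, so Solve uses total weight $O(\Lambda^5(K+|W|))$. The reserve uses $2\Lambda^4\kappa|W|$, and the planner uses $O(\Lambda^6T)$. The sum is $O(\Lambda^{11}T)$, which is below the cap for large $C_1$. □

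**Theorem 4.** *On every game of Section 2.1 that has a strict NE, Algorithm 3 satisfies*
$$\mathbb E\tau=O\Big(\Gamma_+\big(\log(1/\delta)+\log^{11}\Gamma_+\big)\Big),\qquad\Gamma_+=\Gamma+BKH^6.$$

*Proof.* By Lemma 2 and the weight caps, the round with budget $T$ makes $O(T(\log^{11}T+\log(1/\delta)))$ pulls in expectation, whatever happened earlier.

Let $T\ge\Gamma$ and suppose Explore succeeds. Then $\Delta_e/2\le\bar\Delta_e\le4\Delta_e/3$. Consider the good event in the proof of Theorem 3, which has probability at least $0.95$. On it, Lemma 3 gives $|w|\le256\cdot148\,\Gamma\le40000T$. Also, every median is at least $\Delta_e-\bar\Delta_e/4\ge\bar\Delta_e/2$, so the algorithm stops.

Thus each round with $T\ge\Gamma$ stops with probability at least $0.9$. The first such round has $T=\Theta(\Gamma_+)$. The costs of earlier rounds form a geometric sum, and the later rounds multiply its cost by at most $\sum_{k\ge0}0.1^k2^k(1+k)^{11}=O(1)$. □

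Combining Theorems 1 and 4 gives a comparison with every other algorithm, including one designed for the particular game.

**Corollary 1.** *On every game as in Theorem 1, if $\tau'$ is the number of pulls of any $\delta$-PAC algorithm, then Algorithm 3 satisfies*
$$\mathbb E\tau=O\Big(\big(\mathbb E\tau'+BKH^6\log\tfrac1\delta\big)\Big(1+\frac{\log^{11}\Gamma_+}{\log(1/\delta)}\Big)\Big).$$

In particular, on such games with $\Gamma\ge128BKH^6$, the algorithm is instance-optimal up to logarithms for every $\delta\le0.1$. It is optimal up to an absolute constant once $\log(1/\delta)\ge\log^{11}\Gamma_+$.

## 5. Conclusions and Discussions

For finite-horizon zero-sum Markov games with a strict pure NE, the convex program (1) gives the sample complexity of identification, up to logarithms and a gap-independent additive term. The lower bound is for Gaussian payoffs, while the upper bound needs only bounded means and variances.

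Theorem 2 shows that an additive term is needed, but not that $BKH^6$ is its right size. We have not optimized that term or the logarithmic exponent. The algorithm does not certify that a strict NE is absent. It also relies on backward induction, so the corresponding question for discounted games with cycles remains open.

## Appendix A. Proof of Theorem 2

Let $q=100h^4$, so that $n=qh^2$, and let $R=n^{10}$. The first layer is a single $n\times n$ state. The other layers form $R$ disjoint chains, each with $h$ single-arm states. Every root arm has mean zero and leads deterministically to one chain. For a cell $(i,j)$, consider three random games.

- **Model 0.** Each root arm leads to an independent uniformly random chain. All means are zero.
- **Model 1.** Draw two lists of $q$ independent uniformly random chains. Each cell of row $i$ other than $(i,j)$ leads to an independently chosen position of the first list. Each cell of column $j$ other than $(i,j)$ does the same with the second list. Everything else is as in Model 0.
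- **Model 2.** As Model 1, but arms on chains of the first list have mean $1/(2h)$, and arms on the remaining chains of the second list have mean $-1/(2h)$.

The family consists of the outcomes of Model 2 in which the $2q$ listed chains and the chain of $(i,j)$ are distinct. In these games $(i,j)$ is the strict NE at the root, with all gaps equal to $1/2$. Put weight 16 on each arm in its row and column, and weight $16h$ on each arm of those $2q+1$ chains. This is feasible in (1), so $\Gamma\le32n+48qh^2=80n$.

Truncate the algorithm after $T_0=nh^2/20$ pulls. *Charge* a pull to $(i,j)$ if it is on a root arm in row $i$ or column $j$, or on a chain previously returned by such an arm. Let $E_{ij}$ be the event that $(i,j)$ is recommended or receives more than $h^2$ charges.

In Model 0, the root arms lead to distinct chains except with probability $n^4/R$. In that case each pull is charged to at most $2n$ cells, so at most $n^2/10$ cells receive more than $h^2$ charges. Hence some cell has $\Pr_0(E_{ij})\le0.101$.

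Fix this cell, and stop the run just before observing its $(h^2+1)$-st charged pull. The stopped run determines $E_{ij}$. It reveals the chains of at most $h^2$ cells in row $i$ and column $j$. So Models 0 and 1 can be coupled to give the same stopped run, unless two of these cells choose the same list position. This has probability at most $h^4/q=0.01$.

In Model 1, a listed chain not yet returned by these cells is uniform given the history. So the expected number of pulls on listed chains is at most $h^2+2qT_0/R\le1.01h^2$. Each contributes divergence $1/(8h^2)$ from Model 1 to Model 2. By the chain rule and Pinsker's inequality, the stopped runs differ by at most $0.26$ in total variation.

Thus $\Pr_2(E_{ij})\le0.371$. Model 2 lies outside the family with probability at most $(2q+1)^2/R$. So on some member of the family, the algorithm recommends the NE within $T_0$ pulls with probability at most $1/2$.

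If $\mathbb E\tau<\infty$ on that member, the algorithm eventually recommends the NE with probability at least $0.9$. Therefore $\mathbb E\tau\ge0.4T_0=nh^2/50$. □

## Appendix B. Proof of Lemma 2

Let $N=64BH^6$. A *rollout* from state $t$ follows $\pi$ to the end and sums the payoffs. It uses at most $H$ pulls, has mean $V(t)$, and has variance at most $H+H^2\le2H^2$.

*Transitions.* Let $\tilde P_a$ be the empirical distribution from $4\Lambda N$ pulls. Its expected $\ell_2$ error is at most $(4\Lambda N)^{-1/2}$. By McDiarmid's inequality, except with probability $e^{-\Lambda}$,
$$\|\tilde P_a-P_a\|_2\le\frac{1+\sqrt\Lambda}{\sqrt{4\Lambda N}}\le N^{-1/2}.$$
Assume this from now on. Then $\|\tilde P_a-P_a\|_1\le\sqrt{B/N}=1/(8H^3)$.

*Variance.* For each $t$ in the support of $\tilde P_a$, let $\bar V(t)$ be the median of $\Lambda$ averages of $8H^2$ rollouts. Except with probability $Be^{-\Lambda/8}$, all these errors are at most 1.

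The variances of $V$ under $P_a$ and $\tilde P_a$ differ by at most $3H^2\|\tilde P_a-P_a\|_1\le1$. So the standard deviations $\mathrm{sd}_{\tilde P_a}(\bar V)$ and $\mathrm{sd}_{P_a}(V)$ differ by at most 2. Hence $\tilde\sigma_a=3+\mathrm{sd}_{\tilde P_a}(\bar V)$ lies in $[\sigma_a,6\sigma_a]$.

*Batches.* A *batch* pulls $a$ afresh $N$ times, giving empirical values $\hat r$ and $\hat P$. For each of the at most $B$ states $t$ in the support of $\hat P-\tilde P_a$, it computes an independent average $\hat V(t)$ of $2H^2$ rollouts. It returns
$$X=\hat r+(\hat P-\tilde P_a)\hat V.$$
A batch uses at most $2N$ pulls. Conditioning on $(\hat r,\hat P)$ shows that $\mathbb EX=\mu_a$ and
$$\mathrm{Var}X\le\frac{\sigma_a^2}N+\mathbb E\|\hat P-\tilde P_a\|_2^2\le\frac{3\sigma_a^2}N.$$
Let $\tilde\mu$ be the median of $\Lambda$ batches. Except with probability $e^{-\Lambda/8}$, we have $(\tilde\mu-\mu_a)^2\le12\sigma_a^2/N$. This completes the preparation, which has used $O(BH^6\Lambda)$ pulls.

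*Sampler.* Given $w$, put $\lambda=15w/N$ and draw $k\sim\mathrm{Poisson}(\lambda)$. Run $k$ new batches and return
$$\tilde\mu+\frac1\lambda\sum_{i=1}^k(X_i-\tilde\mu).$$
The mean is $\mu_a$, and the variance is $\mathbb E(X-\tilde\mu)^2/\lambda\le\sigma_a^2/w$. The expected number of pulls is at most $2N\lambda=30w$, whether or not the preparation succeeded. □
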